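\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\def\Y{\mathsf{Y}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\N{\mathcal{N}}
\def\I{\mathcal{I}}
\def\e{\mathrm{e}}
\def\hh{\mathrm{h}}
\def\eps{\varepsilon}
\def\ts{{\theta_\star}}
\def\re{\operatorname{Re}}

\begin{document}
\title[An entropy threshold for identifiability]{An entropy threshold for the identifiability of observation-driven models with unknown kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linearly observation-driven models of order $(p,q)$ for discrete data, such as INGARCH, log-linear and binary autoregressions, when the observation kernel is left unspecified. Identifiability is then decided by comparing the entropy rate $h$ of the observations with the decay rate $\rho$ of the linear filter. The following holds outside a Lebesgue-null set of parameters which does not depend on the kernel. If $\rho>\e^{-h}$, and either $q\le p$ or the filter acts on untransformed counts, the law of the observations determines the whole model up to an affine change of the hidden variable, and the semiparametric information is positive definite. If $\rho<\e^{-h}$, almost every parameter satisfying the same inequality is equivalent to the true one, and the information is zero. For finite observation spaces, we construct an efficient $\sqrt n$-estimator in the first case. In the second case no regular $\sqrt n$-estimator exists, however smooth the kernel is.
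\end{abstract}

\subjclass[2020]{Primary: 62M10, 62G20; Secondary: 28A80, 37A35.}
\keywords{identifiability, observation-driven models, single-index models, entropy, Bernoulli convolutions}
\maketitle

\section{Introduction}

A linearly observation-driven model (LODM), in the terminology of Douc, Roueff and Sim \cite{DRS}, has three components. An admissible mapping transforms each observation, a recursive linear filter turns the transformed past into a hidden variable, and an observation kernel gives the law of the next observation from this variable. The INGARCH model \cite{FLO}, the log-linear Poisson autoregression \cite{FT} and binary autoregressions with feedback \cite{MF} are of this form.

Extending a condition of \cite{BHK} for GARCH processes, \cite{DRS} proves that an interior parameter of the filter is identifiable if and only if its two polynomials are coprime. There the kernel is either known, or belongs to a family for which $(\varphi,x)\mapsto G^\varphi(x,\cdot)$ is one-to-one. In both cases the hidden variable can be read off the conditional law. This fails as soon as one does not know how the conditional mean depends on the hidden variable. Yet the choice between a linear and an exponential response, or between a logit and a probit, is usually made for convenience. It is therefore natural to ask whether the coefficients of the filter are properties of the time series itself, and whether they can be estimated without choosing a kernel.

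With an unspecified kernel, an LODM is a single-index model. The classical results on identifiability and $\sqrt n$-estimation of such models \cite{Ich,KS} use a continuously distributed regressor. With finitely many discrete regressors the index is in general not identifiable, see \cite[Chapter~2]{Hor}. Here all regressors are discrete but there are infinitely many, so neither statement applies. Nonparametric results for count series such as \cite{WN} relax the recursion and keep the kernel known. We know of no earlier criterion for the present problem.

We show that the answer depends on the sign of
\[
h-\ln(1/\rho),
\]
where $h$ is the entropy rate of the observations and $\rho$ is the geometric decay rate of the filter. The threshold has a simple meaning. The last $n$ observations have about $\e^{nh}$ likely values, and the older ones move the hidden variable by about $\rho^n$. If $\rho\e^h<1$, the hidden variable has room to store the entire past. All such filters then carry the same information, and an unspecified kernel cannot tell them apart. If $\rho\e^h>1$, different pasts must share the same hidden value, and we prove that these coincidences determine the filter. The same threshold separates efficient $\sqrt n$-estimation from zero information. See Theorems~\ref{th:main} and~\ref{th:est}. The critical case $\rho\e^h=1$ is not treated.

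The law of the hidden variable is a relative of the Bernoulli convolutions, for which this threshold governs dimension and absolute continuity \cite{Sol,Hoc,Shm}. Dependent digits are treated in \cite{JR} for dimension, and in \cite{BSSS} for absolute continuity under a transversality condition. The information that such a sum retains about its digits is studied in \cite{LPS,FH}. We need a different property, namely that no essentially different linear filter is a function of the hidden variable (Proposition~\ref{pr:filter}). Its proof borrows the Erd\H{o}s--Kahane argument \cite{Erd,Kah,SS}, Shmerkin's idea of convolving a measure of full dimension with one having Fourier decay \cite{Shm,SSS}, the random memory lengths of \cite{CFF}, and the idea of an exceptional set common to all ergodic laws \cite{BSS}. We prove the versions of these tools that we use. No transversality condition is needed.

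Section~\ref{sec:prel} sets up the model and Section~\ref{sec:ex} lists examples. The main results are stated in Section~\ref{sec:main} and applied in Section~\ref{sec:app}. The longer proofs are gathered in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

\subsection{The model}
We write $y_{k:l}=(y_k,\dots,y_l)$ and $Y_{<t}=(Y_s)_{s<t}$. Fix $p,q\ge1$, an observation space $\Y\subset\Z_{\ge0}$ with at least two points, and a one-to-one admissible mapping $\Upsilon:\Y\to\R$ with $\Upsilon(y)=O(1+y)$. For $\theta=(a_{1:p},b_{2:q})$, set
\[
A_\theta(z)=1-\sum_{k=1}^pa_kz^k,\quad B_\theta(z)=1+\sum_{k=2}^qb_kz^{k-1},\quad
R_\theta(z)=\frac{B_\theta(z)}{A_\theta(z)}=\sum_{j\ge0}c_j(\theta)z^j .
\]
Let $\rho(\theta)$ be the largest modulus of a root of $z^pA_\theta(1/z)$, and let $\Theta=\{\theta\in\R^{p+q-1}:\rho(\theta)<1\}$. The hidden variables are
\[
X^\theta_t=\sum_{j\ge0}c_j(\theta)\Upsilon(Y_{t-1-j}).
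\]
They solve $X_t=\sum_ka_kX_{t-k}+\sum_kb_k\Upsilon(Y_{t-k})$ with $b_1=1$. An intercept and a non-zero value of $b_1$ are absorbed by the unknown kernel.

\begin{enumerate}[label=(\textsf{A}-\arabic*),series=A]
\item\label{A1} The process $\{Y_t:t\in\Z\}$ is stationary and ergodic, $\EE Y_0<\infty$, and there are $\ts\in\Theta$ and a probability kernel $G_\star$ from $\R$ to $\Y$ such that $\PP(Y_t=y\mid Y_{<t})=G_\star(X_t^\ts,y)$.
\item\label{A2} The mapping $x\mapsto G_\star(x,\cdot)$ is one-to-one, each $G_\star(\cdot,y)$ is positive and continuously differentiable, and, for some $C_0$ and all $x$,
\[
0<J(x):=\sum_{y\in\Y}\frac{(\partial_xG_\star(x,y))^2}{G_\star(x,y)}\le C_0\e^{C_0|x|}.
\]
\end{enumerate}
The entropy rate of the observations is
\[
h=-\EE\ln G_\star(X_0^\ts,Y_0)\in(0,\infty).
\]
It depends only on their law. We call $\theta$ \emph{supercritical} if $\rho(\theta)>\e^{-h}$ and \emph{subcritical} if $\rho(\theta)<\e^{-h}$. In the supercritical case we also use the following condition, which cannot simply be dropped (Section~\ref{sec:sharp}).
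\begin{enumerate}[resume*=A]
\item\label{A3} Either $q\le p$, or $\Y=\Z_{\ge0}$ and $\Upsilon(y)=y$.
\end{enumerate}

\subsection{Equivalent parameters and efficient information}
\begin{definition}
A \emph{representation} of the observations is a triple $(\theta,\Upsilon',G)$, where $\theta\in\Theta$, $\Upsilon':\Y\to\R$ satisfies $\EE\ln^+|\Upsilon'(Y_0)|<\infty$, and $G$ is a Borel kernel with $x\mapsto G(x,\cdot)$ one-to-one, such that
\[
\PP(Y_0\in\cdot\mid Y_{<0})=G\Big(\sum_{j\ge0}c_j(\theta)\Upsilon'(Y_{-1-j}),\cdot\Big)\quad\text{a.s.}
\]
The class $[\ts]$ consists of the $\theta$ for which $(\theta,\Upsilon,G)$ is a representation for some $G$.
\end{definition}
The injectivity of $G$ is condition (SL-3) of \cite{DRS}. It says that the hidden variable contains nothing beyond the conditional law.

Let $X=X_0^\ts$, $D=\nabla_\theta X_0^\theta|_{\theta=\ts}$ and $S(x,y)=\partial_x\ln G_\star(x,y)$. The score of one observation with respect to $\theta$ is $D\,S(X,Y_0)$. Scores with respect to the kernel are functions of $(X,Y_0)$ centered given $X$. Removing the projection on them leaves the efficient score
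\[
\psi_0=D^\perp S(X,Y_0),\qquad D^\perp=D-\EE[D\mid X],
\]
whose shift to time $t$ is denoted by $\psi_t$. The \emph{efficient information} in the direction $v$ is
\[
\I(v)=\EE\big[J(X)(v^\top D^\perp)^2\big]\in[0,\infty].
\]
When it is finite we write $\I(v)=v^\top\I v$. Note that $\I(v)=0$ if and only if $v^\top D$ is a function of $X$. Here and below, ``is a function of'' means ``is a.s.\ equal to a Borel function of''.

\section{Examples}\label{sec:ex}

\subsection{Count time series}
Let $G_\star(x,\cdot)$ be the Poisson law with mean $\Lambda(x)$, so that $J=\Lambda'^2/\Lambda$. The INGARCH model has $\Upsilon(y)=y$ and $\Lambda$ affine and increasing on $[0,\infty)$, where the hidden variable lives. We continue $\Lambda$ to the negative axis by an exponential. The log-linear model has $\Upsilon(y)=\ln(1+y)$ and $\Lambda(x)=\e^{\omega+bx}$ with $b\ne0$. Condition \ref{A2} holds in both cases, and also for their negative binomial versions with a fixed shape parameter.

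\subsection{Binary and categorical time series}\label{sec:finite}
If $\Y$ is finite and \ref{A2} holds, $G_\star(X_0^\ts,y)$ is a positive function of the past whose dependence on lags beyond $k$ is exponentially small. For every $\ts\in\Theta$ there is then a unique stationary law, and it is exponentially $\varphi$-mixing \cite{Bow,Wal}: for some $C$ and $\varrho<1$,
\begin{equation}\label{eq:mix}
|\PP(\Gamma\mid Y_{<0})-\PP(\Gamma)|\le C\varrho^k\qquad\text{for all }\Gamma\in\sigma(Y_t:t\ge k).
\end{equation}
In particular \ref{A1} holds. This covers logit and probit autoregressions with feedback.

\section{Main results}\label{sec:main}

\subsection{Identifiability and information}
The following proposition describes what a linear filter retains from the past. It is proved in Sections~\ref{sec:decode}--\ref{sec:rigid}.

\begin{proposition}\label{pr:filter}
There is a Lebesgue-null set $\N\subset\Theta$, depending only on $p,q,\Y$ and $\Upsilon$, such that the following holds for every process satisfying \ref{A1}--\ref{A2} and every $\theta\in\Theta\setminus\N$.
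\begin{enumerate}[label=(\roman*)]
\item If $\theta$ is subcritical, then $Y_{<0}$ is a function of $X_0^\theta$.
\item If $\theta$ is supercritical, then $X_0^\theta$ has a density. Moreover, let
\[
Z=\sum_{j\ge0}c'_j\Upsilon'(Y_{-1-j}),
\]
where $\sum_jc'_jz^j$ is rational without poles in $|z|\le1$ and $\EE\ln^+|\Upsilon'(Y_0)|<\infty$. If $Z$ is a function of $X_0^\theta$, there is $\kappa\in\R$ such that, for all $y,y'\in\Y$,
\begin{equation}\label{eq:rigid}
c'_j\,(\Upsilon'(y)-\Upsilon'(y'))=\kappa\,c_j(\theta)\,(\Upsilon(y)-\Upsilon(y'))\quad\text{for all large }j.
\end{equation}
\item If, in (ii), $\Y=\Z_{\ge0}$ and $\Upsilon'(y)=\Upsilon(y)=y$, then $c'_j=\kappa c_j(\theta)$ for all $j\ge0$.
\end{enumerate}
For $\theta\notin\N$, $A_\theta$ has degree $p$ and is coprime with $B_\theta$, and no $c_j(\theta)$ vanishes.
\end{proposition}

\begin{theorem}\label{th:main}
Assume \ref{A1}--\ref{A2} and $\ts\notin\N$.
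\begin{enumerate}[label=(\roman*)]
\item Suppose that $\rho(\ts)>\e^{-h}$ and that \ref{A3} holds. Then every representation $(\theta,\Upsilon',G)$ satisfies $\theta=\ts$ and $\Upsilon'=\alpha\Upsilon+\alpha'$ with $\alpha\ne0$, so that $G(\alpha X+\alpha'R_\ts(1),\cdot)=G_\star(X,\cdot)$ a.s. Moreover, $\I(v)>0$ for all $v\ne0$.
\item Suppose that $\rho(\ts)<\e^{-h}$. Then, up to a Lebesgue-null set,
\[
[\ts]=\{\theta\in\Theta:\rho(\theta)<\e^{-h}\}.
\]
Moreover, $\I(v)=0$ for all $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $A,B,R,c_j$ for the objects attached to $\ts$.

\noindent\textbf{Proof of (i).} Let $Z$ be the hidden variable at time $0$ of a representation. Both kernels are one-to-one, so $Z$ and $X$ are functions of each other, and \eqref{eq:rigid} holds at $\ts$ with $c'_j=c_j(\theta)$. If $\kappa=0$, then $\Upsilon'$ is constant or $c'$ is finitely supported. Then $Z$ is discrete, which is impossible because $X$ has a density. Hence $\kappa\ne0$. It follows that $c'_j/c_j$ is eventually a constant $\kappa'\neq0$ and that $\Upsilon'$ is a non-constant affine function of $\Upsilon$. Thus $X_0^\theta$ is a function of $X$, and $R_\theta-\kappa'R$ is a polynomial.

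This polynomial is zero. For untransformed counts, this is Proposition~\ref{pr:filter}(iii). If $q\le p$, note that $R_\theta$ has the $p$ poles of $R$, so that $A_\theta=A$. Then $A$ divides $B_\theta-\kappa'B$, whose degree is less than $p$. In both cases, evaluating at $0$ gives $\kappa'=1$, and coprimeness gives $\theta=\ts$.

Suppose now that $\I(v)=0$, and let a dot denote differentiation in the direction $v$. Then $v^\top D=\sum_j\dot c_j\Upsilon(Y_{-1-j})$ is a function of $X$, so $\dot R-\kappa R$ is a polynomial for some $\kappa$. It is zero, either by Proposition~\ref{pr:filter}(iii) or because it vanishes at infinity when $q\le p$. Evaluating at $0$ gives $\kappa=0$, hence $\dot BA=B\dot A$ and $A$ divides $\dot A$. Since $\deg\dot A\le p$ and $\dot A(0)=0$, we get $\dot A=\dot B=0$, that is, $v=0$.

\noindent\textbf{Proof of (ii).} By Proposition~\ref{pr:filter}(i), $D$ is a function of $X$, so $\I=0$. Let $\theta\notin\N$ be subcritical. Then $X$ and $X_0^\theta$ are both one-to-one on a Borel set of pasts of probability one, which is uncountable because $h>0$. Remove from it an uncountable Borel null set. Its two images then have uncountable complements, so the Borel bijection between them extends to a Borel bijection $\phi$ of $\R$ with $X=\phi(X_0^\theta)$ a.s. The kernel $G(x,\cdot)=G_\star(\phi(x),\cdot)$ shows that $\theta\in[\ts]$.

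Conversely, if $\theta\in[\ts]$, then $X$, and hence the whole past, is a function of $X_0^\theta$. For a supercritical $\theta\notin\N$, this contradicts \eqref{eq:rigid} with $\Upsilon'=\Upsilon$ and $c'_j=(\rho(\theta)/2)^j$. Finally, $\{\rho(\theta)=\e^{-h}\}$ is a null set.
\end{proof}

\begin{remark}
\begin{enumerate}[label=(\arabic*)]
\item The parameters that violate the coprimeness condition of \cite{DRS} lie in $\N$. The obstruction in (ii) is of another kind, since it affects almost every point of an open set.
\item The kernels built in (ii) have the form $G_\star(\phi(x),\cdot)$. The theorem is therefore unchanged if the conditional family, for instance Poisson, is known and only the response function is not.
\item These kernels are merely measurable, and smoothness or monotonicity constraints may reduce $[\ts]$. The next theorem shows that such constraints do not restore regular $\sqrt n$-estimation.
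\end{enumerate}
\end{remark}

\subsection{Estimation}\label{sec:est}
Let $\Y$ be finite and $G_\star$ twice continuously differentiable. We view kernels as maps $x\mapsto G(x)\in\R^\Y$. Take a compact $\Theta_0\subset\Theta$ containing $\ts$, and $x_0\ge\max|\Upsilon|\sup_{\Theta_0}\sum_j|c_j(\theta)|$. Let $\mathcal G$ be the set of kernels on $[-x_0,x_0]$ whose entries are at least $1/K_0$, whose derivative is $K_0$-Lipschitz, and which satisfy $|G(x)-G(x')|\ge|x-x'|/K_0$. We take $K_0$ large enough that $G_\star\in\mathcal G$, which \ref{A2} allows.

Given $Y_{1:n}$, put $\ell=\lceil\ln^2n\rceil$, $N=\lfloor n/\ell^2\rfloor$ and
\[
\mathcal T_1=\{2\ell i:1\le i\le N\},\quad \mathcal T_2=\{2\ell i:N<i\le2N\},\quad \mathcal T_3=\{2\ell(2N+1),\dots,n\}.
\]
Let $X_t^{\theta,\ell}=\sum_{j<\ell}c_j(\theta)\Upsilon(Y_{t-1-j})$. The estimator is built in three steps.
\begin{enumerate}[label=(\alph*)]
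\item Let $(\tilde\theta,\tilde G)$ minimize $\sum_{t\in\mathcal T_1}\sum_y\big(\mathbf 1\{Y_t=y\}-G(X_t^{\theta,\ell},y)\big)^2$ over $\Theta_0\times\mathcal G$. Let $\tilde X_t$ and $\tilde D_t$ be $X_t^{\theta,\ell}$ and its gradient at $\tilde\theta$. Define $\tilde S$ and $\tilde J$ from $\tilde G$ as $S$ and $J$ are defined from $G_\star$.
\item Divide $[-x_0,x_0]$ into $\lceil n^{1/3}\rceil$ equal bins. Let $\tilde m(x)$ be the average of $\tilde D_t$ over the $t\in\mathcal T_2$ for which $\tilde X_t$ lies in the bin of $x$, or $0$ if there are none. Put $\tilde D_t^\perp=\tilde D_t-\tilde m(\tilde X_t)$.
\item Set
\[
\hat\theta_n=\tilde\theta+\Big(\sum_{t\in\mathcal T_3}\tilde J(\tilde X_t)\tilde D^\perp_t\tilde D_t^\top\Big)^{-1}\sum_{t\in\mathcal T_3}\tilde D_t^\perp\tilde S(\tilde X_t,Y_t),
\]
or $\hat\theta_n=\tilde\theta$ if the matrix is singular.
\end{enumerate}

\begin{theorem}\label{th:est}
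In this setting, assume \ref{A1}--\ref{A2} and $\ts\notin\N$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho(\ts)>\e^{-h}$ and $q\le p$, then
\[
\sqrt n(\hat\theta_n-\ts)=\I^{-1}n^{-1/2}\sum_{t=1}^n\psi_t+o_\PP(1),
\]
which converges in law to the centered normal distribution with covariance $\I^{-1}$.
\item If $\rho(\ts)<\e^{-h}$, there is $c>0$ such that, for every unit vector $v$ and every $r>0$, one can find a compactly supported $m\in C^\infty(\R)$ with the following property. Let $\PP_n$ be the stationary law with parameter $\theta_n=\ts+rv/\sqrt n$ and kernel $G_n(x)=G_\star(x-r\,m(x)/\sqrt n)$. For all large $n$, every function $T_n$ of $Y_{1:n}$ satisfies
\[
\PP\big(\sqrt n|T_n-v^\top\ts|\ge r/2\big)+\PP_n\big(\sqrt n|T_n-v^\top\theta_n|\ge r/2\big)\ge c .
\]
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:proofest}. Since $c$ does not depend on $r$, (ii) excludes a regular $\sqrt n$-estimator of any $v^\top\theta$. The passage from zero information to such a statement follows Chamberlain \cite{Cha}.

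\section{Applications}\label{sec:app}

\subsection{The INGARCH$(1,1)$ model}
Let $Y_t$ be conditionally Poisson with mean $\Lambda_t=\omega+a\Lambda_{t-1}+bY_{t-1}$, where $\omega,a,b>0$ and $a+b<1$. Then \ref{A1} holds \cite{FLO,Neu} with $\ts=a$. Let $H(\Lambda)$ be the entropy of the Poisson law, which increases with $\Lambda$, and let $\mu=\EE Y_0=\omega/(1-a-b)$. Since $\Lambda_t\ge\omega/(1-a)$, and since the geometric law has the largest entropy for a given mean,
\[
H\big(\omega/(1-a)\big)\le h\le(1+\mu)\ln(1+\mu)-\mu\ln\mu .
\]
Let $a\notin\N$, a condition which does not involve $\omega$ or $b$. If $\omega\ge1-a$ and $a>0.28$, then $a$ is supercritical. It is then determined by the law of the counts, without knowledge of the Poisson family, the linear response or the admissible mapping. If $\mu\le0.1$ and $a<0.71$, then $a$ is subcritical and the efficient information about it is zero.

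\subsection{Binary time series}
Here $h\le\ln2$, so $\rho(\ts)<1/2$ is always subcritical. If the conditional probabilities stay in $[0.2,0.8]$, then $h>0.5$, and $\hat\theta_n$ is efficient whenever $q\le p$, $\ts\notin\N$ and $\rho(\ts)>0.61$. If $\PP(Y_0=1)\le0.05$, every $\rho(\ts)<0.81$ is subcritical. For $p=q=1$ and $a\ge1/2$, the support of $X$ is an interval and its law has no atoms. These two properties are thus not a substitute for a continuous regressor.

\subsection{The two restrictions are needed}\label{sec:sharp}
Take untransformed counts, $p=q=1$, and an algebraic $a\in(0,1)$. Write its minimal polynomial over $\Z$ as a difference of two polynomials with coefficients in $\Z_{\ge0}$. This gives two finite words that contribute equally to $X$ but, the root being simple, not to $D$. Both have positive probability given the older past. Hence $\I>0$ whatever $h$ is. The exceptional set of Theorem~\ref{th:main} must therefore contain all such $a$.

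Next take $\Y=\{0,1\}$, $\Upsilon(y)=y$, $p=1$, $q=2$, $0<a<1$ and $\beta=a+b_2\in(0,1-a)$. Then $X=Y_{-1}+\beta\sum_ja^jY_{-2-j}$ has integer part $Y_{-1}$. The $\sigma$-field it generates does not depend on $\beta$, so $\beta$ is not identifiable whatever $h$ is. This explains \ref{A3}.

\section{Postponed proofs}\label{sec:proofs}

The letter $C$ denotes constants that may change from line to line. A \emph{source} is a stationary ergodic process $\{(W_j,V_j):j\in\Z\}$ in $\Y\times\Z_{\ge0}$ with finite means. We write $\hh(\cdot)$ for entropy rates and $\hh(W\mid V)=\hh(W,V)-\hh(V)$. We use the Shannon--McMillan--Breiman theorem and its conditional version \cite[Appendix~B]{Dow}: the conditional probability of the observed word $W_{0:(n-1)}$ given the whole process $V$ is a.s.\ $\exp(-n\,\hh(W\mid V)+o(n))$.

\subsection{Recovering the digits below the threshold}\label{sec:decode}

\begin{lemma}\label{le:decode}
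For every bounded sequence $\gamma$ of non-zero reals there is a set of full measure in $(0,1)$, whose elements we call $\gamma$-regular, with the following property. If $r$ is $\gamma$-regular and $(W,V)$ is a source with $\hh(W\mid V)<\ln(1/r)$, then
\[
(w,v)\mapsto\Big(\sum_{j\ge0}\gamma_jr^j\Upsilon(w_j),\,v\Big)
\]
is one-to-one on a set $\Omega_\gamma$ of one-sided sequences which has probability one. Regularity is a Borel condition on $(\gamma,r)$, and membership in $\Omega_\gamma$ is a Borel condition on $(\gamma,w,v)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a reference measure.} Let $\pi(w,v)\propto2^{-w-v}$ on $\Y\times\Z_{\ge0}$. Consider the Markov chains of finite order, started with independent draws from $\pi$, whose transition law equals $\pi$ except in finitely many contexts. In these contexts it is a rational mixture of $\pi$, with positive weight, and of a finitely supported rational law. Let $Q$ be a mixture of these countably many chains with positive weights.

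Let $P$ be the law of a source. By the ergodic theorem and dominated convergence, a.s.\ $\limsup-n^{-1}\ln Q((W,V)_{0:(n-1)})$ is at most the conditional entropy of a symbol given $k$ predecessors, for every $k$. It is thus at most $\hh(W,V)$. Markov's inequality and the Borel--Cantelli lemma give $Q/P\le n^2$ eventually. Hence $Q/P=\e^{o(n)}$ along the observed words. The same holds for the $V$-marginals, as one sees by applying the first bound to a source with constant $W$. Consequently
\begin{equation}\label{eq:Q}
Q(W_{0:(n-1)}\mid V_{0:(n-1)})=\e^{-n\hh(W\mid V)+o(n)}\quad\text{a.s.}
\end{equation}

\noindent\textbf{Step 2: regular numbers.} Fix rationals $0<s<s'$. Call a word $(w,v)$ of length $n$ \emph{ambiguous at $r$} if there are $k<n$ and a word $w'$ with $Q(w'\mid v)\ge\e^{-sn}$ such that $f(t)=\sum_{j<n}\gamma_j(\Upsilon(w_j)-\Upsilon(w'_j))t^j$ satisfies
\[
|f^{(k)}(r)|\le\e^{-s'n}\quad\text{and}\quad|f^{(k+1)}(r)|\ge1/n .
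\]
A non-constant $f^{(k)}$ takes each value at most $n$ times. By a change of variable, these inequalities hold on a set of $r$ of measure at most $2n^2\e^{-s'n}$. There are at most $n\e^{sn}$ pairs $(k,w')$. So, if $q_n(r)$ is the $Q$-mass of the words of length $n$ ambiguous at $r$,
\[
\int_0^1q_n(r)\,\mathrm dr\le2n^3\e^{-(s'-s)n}.
\]
Call $r$ regular if, for all rational $0<s<s'$, $q_n(r)\le\e^{-(s'-s)n/2}$ for all large $n$. Almost every $r$ is regular, by the Borel--Cantelli lemma.

\noindent\textbf{Step 3: injectivity.} Let $r$ be regular and choose $\hh(W\mid V)<s<s'<\ln(1/r)$. Let $\Omega_\gamma$ consist of the $(w,v)$ with $w_j=O(j)$ whose prefixes of large length $n$ are not ambiguous and satisfy $Q(w_{0:(n-1)}\mid v_{0:(n-1)})\ge\e^{-sn}$. The ambiguous words with $P\le\e^{(s'-s)n/4}Q$ have summable $P$-mass. With Step~1, this shows that $P(\Omega_\gamma)=1$.

Suppose that distinct points $(w,v)$ and $(w',v)$ of $\Omega_\gamma$ have the same image. The function $\sum_j\gamma_j(\Upsilon(w_j)-\Upsilon(w_j'))t^j$ is analytic in the unit disc and not identically zero. It has a zero at $r$, of some order $k+1$. Its truncations $f_n$ satisfy $f_n^{(k)}(r)=O(n^{k+1}r^n)$, while $f_n^{(k+1)}(r)$ has a non-zero limit. So all long prefixes of $(w,v)$ are ambiguous, a contradiction.
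\end{proof}

\subsection{The exceptional set}
We need a version of the Erd\H{o}s--Kahane argument which tolerates gaps. Given $\lambda$, $w$ and $\delta$, call an integer $i\ge0$ \emph{resonant} if the four numbers $\re(w\lambda^{-i-k})$, $0\le k\le3$, are all within $\delta$ of $\Z$.

\begin{lemma}\label{le:EK}
For almost every $\lambda\in(-1,1)$, and for almost every $\lambda$ in the complex unit disc, there is $\eps>0$ with the following property. For every large $L$ there is $\delta>0$ such that, for all large $n$ and all $w$ with $1\le|w|\le1/|\lambda|$ (real if $\lambda$ is), at least $\eps n$ of the windows $[kL,(k+1)L)$, $0\le k<n$, contain no resonant integer.
\end{lemma}

\begin{proof}
We may restrict $\mu=1/\lambda$ to a compact subset of $\R$, or of the open upper or lower half-plane, on which $|\mu|\ge r>1$. Let $x_i=(\re(w\mu^{i+k}))_{0\le k\le3}$, and let $[x_i]$ be a nearest point of $\Z^4$ for the maximum norm. For two pairs $(w,\mu)$ and $(w',\mu')$, the sequence $\re(w\mu^i)-\re(w'\mu'^i)$ obeys the recurrence with characteristic polynomial $(z-\mu)(z-\bar\mu)(z-\mu')(z-\bar\mu')$. Applying only the last three factors, with $z$ acting as the shift, gives $\frac12w\mu^i(\mu-\bar\mu)(\mu-\mu')(\mu-\bar\mu')$. In the real case, applying $z-\mu'$ gives $w\mu^i(\mu-\mu')$. Hence, for some $C\geq1$,
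\begin{equation}\label{eq:EK}
|x_{i+1}-x'_{i+1}|\le C|x_i-x_i'|,\qquad|\mu-\mu'|\le Cr^{-i}|x_i-x'_i| .
\end{equation}
So there is $C_1$ such that $[x_0]$ has at most $C_1$ possible values, and so has $[x_{i+1}]$ once $[x_i]$ is given. Take $\delta=C^{-2L}/5$. If $i<i'\le i+2L$ are resonant for both pairs and $[x_i]=[x_i']$, then $|[x_{i'}]-[x'_{i'}]|\le2\delta+2\delta C^{2L}<1$. In this case $[x_i]$ determines $[x_{i'}]$.

Consider the pairs for which fewer than $\eps n$ windows have no resonant integer. Select a resonant integer in each other window. There are at most $(L+1)^n$ possible selections. All but $3L\eps n+2L$ of the steps from $0$ to $nL$ lie between selected integers of adjacent windows. Thus $[x_{nL}]$ takes at most $(L+1)^nC_1^{3L\eps n+2L+1}$ values. By \eqref{eq:EK}, each value confines $\mu$ to a set of diameter at most $Cr^{-nL}$. If $C_1^{3\eps}<r^{1/2}$ and $L+1<r^{L/4}$, the total measure of these sets is summable in $n$. The Borel--Cantelli lemma concludes.
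\end{proof}

We define $\Theta\setminus\N$ by the following conditions, where $c_j=c_j(\theta)$ and $\rho=\rho(\theta)$.
\begin{enumerate}[label=(\textsf{N}-\arabic*)]
\item\label{N1} $A_\theta$ has $p$ simple roots, none shared with $B_\theta$, and no $c_j$ vanishes. Up to conjugation, $z^pA_\theta(1/z)$ has a single root $\lambda$ of modulus $\rho$. If $\lambda$ is not real, $u=\lambda/\rho$ is not a root of unity.
\item\label{N2} The conclusion of Lemma~\ref{le:EK} holds for $\lambda$.
\item\label{N3} Let $\mathbb T$ be the closed group generated by $u=\lambda/\rho$. For Haar-almost every $z\in\mathbb T$, $\rho$ is regular for the sequence $(\re(zu^j))_j$.
\item\label{N4} $\rho$ is regular for the sequence $(c_j\rho^{-j})_j$.
\end{enumerate}
Under \ref{N1}, partial fractions give $\beta\ne0$, real if $\lambda$ is, and $0<\rho_1<\rho$ such that
\begin{equation}\label{eq:cj}
c_j=\re(\beta\lambda^j)+O(\rho_1^j),\qquad\text{hence}\qquad|c_j|\vee|c_{j+1}|\asymp\rho^j .
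\end{equation}

Let us check that $\N$ is null. Each $c_j$ is a non-zero polynomial in $\theta$, and simple roots are smooth local coordinates for $a_{1:p}$. So \ref{N1}--\ref{N3} hold almost everywhere, by Lemmas~\ref{le:decode} and~\ref{le:EK} and Fubini's theorem. For \ref{N4}, consider the invertible linear maps $(a_k,b_k)\mapsto(t^ka_k,t^{k-1}b_k)$, $t>0$. They multiply $\rho$ by $t$ and leave $(c_j\rho^{-j})_j$ unchanged. Along each orbit \ref{N4} thus fails for a null set of $t$, and Fubini's theorem applies again.

Proposition~\ref{pr:filter}(i) follows from \ref{N4} and Lemma~\ref{le:decode} with $W_j=Y_{-1-j}$ and $V$ constant, since a one-to-one Borel map has a Borel inverse. Until the end of Section~\ref{sec:rigid}, we fix a supercritical $\theta\notin\N$.

\subsection{Small intervals above the threshold}
The next lemma turns injectivity into a lower bound on dimension, in the spirit of \cite{FH}.

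\begin{lemma}\label{le:frost}
Let $F\subset\Y$ be finite, and let $(W,V)$ be a source with $\hh(W\mid V)>\ln(1/\rho)$. Suppose that $V_j$ determines whether $W_j\in F$, and determines $W_j$ if it is not. For every $\eps\in(0,1)$ there are, on an enlarged probability space, an event $\Omega$ with $\PP(\Omega)\ge1-\eps$ and a constant $C$ such that, a.s., for all intervals $I$,
\[
\PP\Big(\Omega\cap\Big\{\sum_{j\ge0}c_j\Upsilon(W_j)\in I\Big\}\Bigm|V\Big)\le C|I|^{1-\eps}.
\]
\end{lemma}

\begin{proof}
Select each index $j$ independently with probability $s$, and add to $V_j$ the selection indicator and, if $j$ is selected, the value of $W_j$. The resulting conditional entropy rate vanishes at $s=1$. It is continuous in $s$, because under a monotone coupling the versions for $s$ and $s'$ differ only at a proportion $|s-s'|$ of indices, by a symbol of $F$. A bound given the enlarged process implies the same bound given $V$. We may therefore assume instead that
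\[
(1-\eps/2)\ln(1/\rho)<\hh(W\mid V)<\ln(1/\rho).
\]
Multiplying $(c_j)$ by a constant, we may also assume that $\beta\in\mathbb T$.

Let $\Xi(z,w)=\sum_j\re(z\lambda^j)\Upsilon(w_j)$. Give the triples $(z,w,v)$ the product of the Haar measure and the law of the one-sided source. This measure is preserved by the map $\tau$ which multiplies $z$ by $u$ and shifts $(w,v)$. By \ref{N3} and Lemma~\ref{le:decode}, $(z,w,v)\mapsto(z,\Xi(z,w),v)$ is one-to-one on a Borel set of full measure. Given $\eta\in(0,\eps)$, choose a compact subset $\Gamma$ of this set, of measure at least $1-\eta^2$, on which $w_j\le C(1+j)$ for all $j$. Since $\Xi$ is continuous on $\Gamma$, there is $\delta>0$ such that
\begin{equation}\label{eq:sep}
(z,w,v),(z,w',v)\in\Gamma,\quad|\Xi(z,w)-\Xi(z,w')|\le3\delta\quad\Longrightarrow\quad w_0=w_0' .
\end{equation}
By \eqref{eq:cj}, if $z$ is close enough to $\beta$, $i\ge i_0$ with $i_0$ large, and $\tau^i(z,w,v)\in\Gamma$, then
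\begin{equation}\label{eq:tail}
\Big|\rho^{-i}\sum_{j\ge i}c_j\Upsilon(w_j)-\Xi(zu^i,w_{i+\cdot})\Big|\le\delta .
\end{equation}

Call $i$ \emph{bad} if $i<i_0$ or $\tau^i(z,W,V)\notin\Gamma$. By the ergodic theorem, for almost every $z$ the bad indices a.s.\ have a density. Its expectation is a function of $z$ invariant under multiplication by $u$, so it is almost everywhere constant and at most $\eta^2$. Fix such a $z$, close enough to $\beta$. The density is then at most $\eta$ with probability at least $1-\eta$. Let $\Omega$ be the event that, for all $n\ge n_0$, at most $2\eta n$ indices in $[0,n)$ are bad and the conditional probability of $W_{0:(n-1)}$ given $V$ is at most $\rho^{n(1-\eps/2)}$. For $n_0$ large, $\PP(\Omega)\ge1-\eps$.

Fix $V$, $n\ge n_0$ and an interval $I$ of length $\delta\rho^n$. Consider two outcomes in $\Omega$ whose sums lie in $I$, with the same bad indices in $[0,n)$ and the same symbols at these indices. They agree on $[0,n)$, since at a first disagreement \eqref{eq:tail} would contradict \eqref{eq:sep}. The number of possible words is thus at most $\sum_{k\le2\eta n}\binom nk|F|^k$, which is at most $\rho^{-n\eps/2}$ if $\eta$ is small. The conditional probability to be bounded is then at most $\rho^{n(1-\eps)}$, and the lemma follows.
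\end{proof}

\subsection{Conditionally independent observations}

\begin{lemma}\label{le:free}
Let $F\subset\Y$ be finite and non-empty, and let $0<\eta<1/2$. Put $\bar Y_t=*$ if $Y_t\in F$ and $\bar Y_t=Y_t$ otherwise. There are marks $M_t\in\{0,1,2\}$, jointly stationary and ergodic with $Y$, such that the following holds with $V_t=(\bar Y_t,M_t)$.
\begin{enumerate}[label=(\roman*)]
\item $\PP(M_0\ne0)\le2\eta$, and $M_t\neq0$ implies $Y_t\in F$.
\item $\PP(M_1=\dots=M_l=i)>0$ for all $l\ge1$ and $i=1,2$.
\item Given $V$, the $Y_t$ with $M_t\ne0$ are independent of one another and of the remaining observations. The conditional law $\nu_t$ of each of them charges every point of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\ge0$, replace in all possible ways the $Y_s\in F$ with $s<t-k$ by elements of $F$. Let $I_{t,k}$ be the convex hull of the resulting values of $X_t^\ts$. This compact interval depends only on $Y_{(t-k):(t-1)}$ and $\bar Y_{<t}$. It contains $X_t^\ts$, decreases with $k$, and has length at most $C\varrho^k$ for some $\varrho<1$. So
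\[
g_{t,k}(y)=\min_{x\in I_{t,k}}G_\star(x,y)
\]
is positive and increases to $G_\star(X_t^\ts,y)$. Using an independent i.i.d.\ uniform sequence, draw integers $K_t\ge0$, independent given $Y$, with
\[
\PP(K_t\le k\mid Y)=g_{t,k}(Y_t)/G_\star(X_t^\ts,Y_t).
\]
With $g_{t,-1}=0$, we then have
\begin{equation}\label{eq:joint}
\PP(Y_t=y,K_t=k\mid Y_{<t},K_{<t})=g_{t,k}(y)-g_{t,k-1}(y).
\end{equation}
Call $t$ \emph{free} if $Y_t\in F$, $K_t=0$ and $K_s<s-t$ for all $s>t$. Let $\zeta$ be a further independent i.i.d.\ sequence, equal to $1$ and to $2$ with probability $\eta$ each, and to $0$ otherwise. Put $M_t=\zeta_t\mathbf 1\{t\text{ is free}\}$. The product of an ergodic process and an i.i.d.\ one is ergodic, and (i) is clear.

\noindent\textbf{Proof of (ii).} Since $\sum_y|\partial_xG_\star(x,y)|\le J(x)^{1/2}$, for $s\ge1$,
\[
\PP(K_s\ge s\mid Y_{<s})\le\int_{I_{s,s-1}}J^{1/2}\le C\varrho^s\exp(C_0|X_s^\ts|).
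\]
This is a.s.\ summable, because $X_s^\ts=o(s)$. By the conditional Borel--Cantelli lemma, the adapted variables $\PP(K_s\ge s\mid Y)$ are also a.s.\ summable, and each is less than one. Hence, given $Y$, the event that $K_t=0$ for $-l<t\le0$ and $K_s<s$ for all $s\ge1$ has positive probability. If also $Y_t\in F$ for $-l<t\le0$, these $l$ times are free. This gives (ii).

\noindent\textbf{Proof of (iii).} Condition on all the variables $\bar Y_s,K_s,\zeta_s$ with $s\le t+n$, and on the $Y_s$ with $s\le t+n$, $s\ne t$. Suppose that $\bar Y_t=*$, $K_t=0$ and $K_s<s-t$ for $t<s\le t+n$. The factors \eqref{eq:joint} at times $t<s\le t+n$ then depend on $Y_t$ only through $\bar Y_t$. So the conditional law of $Y_t$ is the law $\nu_t$ on $F$ proportional to $g_{t,0}$, which is a function of $\bar Y$. Let $n\to\infty$, and note that $V$ is a function of $(\bar Y,K,\zeta)$. On $\{M_t\ne0\}$, the law of $Y_t$ given $V$ and all other observations is therefore $\nu_t$. Induction on finite sets of marked times gives (iii).
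\end{proof}

\subsection{Existence of a regular density}
Fix distinct $y_0,y_1\in\Y$, and apply Lemma~\ref{le:free} with a set $F$ containing both. Let $Y_t^\circ=y_0$ if $M_t\ne0$ and $Y_t^\circ=Y_t$ otherwise. With $\mathrm H$ denoting Shannon entropy,
\[
h\le\hh(Y^\circ\mid V)+\mathrm H(\bar Y_0)+\mathrm H(M_0)+2\eta\ln|F| .
\]
As $F$ increases to $\Y$, $\mathrm H(\bar Y_0)\to0$. For every large $F$ we can thus fix $\eta$ such that $\hh(Y^\circ\mid V)>\ln(1/\rho)$. Say that the lag $j\ge0$ has \emph{type} $i$ if $M_{-1-j}=i$, and write $X_0^\theta=T_0+T_1+T_2$ with
\[
T_0=\sum_{j\ge0}c_j\Upsilon(Y^\circ_{-1-j}),\qquad T_i=\sum_{j\text{ of type }i}c_j\big(\Upsilon(Y_{-1-j})-\Upsilon(y_0)\big),\quad i=1,2.
\]
Given $V$, these three variables are bounded and independent.

\begin{lemma}\label{le:fourier}
There is $\sigma\in(0,1)$ such that, a.s., $\EE[\e^{2\pi\mathrm i\xi T_1}\mid V]=O(|\xi|^{-\sigma})$ as $|\xi|\to\infty$.
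\end{lemma}

\begin{proof}
Let $d=\Upsilon(y_1)-\Upsilon(y_0)$. Call a lag $j$ \emph{good} if it has type $1$ and $\min_F\nu_{-1-j}\ge\eta'$. The characteristic function is a product over the lags of type $1$, and a good lag contributes a factor of modulus at most
\begin{equation}\label{eq:factor}
1-2\eta'\big(1-|\cos(\pi\xi dc_j)|\big).
\end{equation}
Let $\mathcal R$ be the set of $j$ such that $j,\dots,j-3$ are good. By Lemma~\ref{le:free}, we may fix $\eta'>0$ such that $\mathcal R$ has positive density. By ergodicity, the probability $p_L$ that $\lfloor L/2\rfloor$ given consecutive lags avoid $\mathcal R$ tends to $0$. Take $\eps$ from \ref{N2}, then $L\ge4$ large with $2p_L<\eps/2$, then $\delta$.

For large $|\xi|$, let $m$ be the integer such that $w=\xi d\beta\lambda^m$ has modulus in $[1,1/\rho)$. Choose $\alpha\in(0,1)$ with $\rho_1^{1-\alpha}<\rho$, and put $n=\lfloor\alpha m/L\rfloor$. By \eqref{eq:cj},
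\[
\xi dc_{m-i}=\re(w\lambda^{-i})+o(1)\qquad\text{uniformly in }0\le i\le nL+3 .
\]
Call a window of Lemma~\ref{le:EK} \emph{empty} if it contains no $i$ with $m-i\in\mathcal R$. An empty window contains at least $L/2$ runs of $\lfloor L/2\rfloor$ such consecutive indices. Since $nL\sim\alpha m$, the ergodic theorem shows that a.s.\ at most $(2p_L+o(1))n$ windows are empty. So at least $\eps n/2$ windows are non-empty and have no resonant integer. Each provides a good lag $j$ with $\operatorname{dist}(\xi dc_j,\Z)\ge\delta/2$, and a lag is provided by at most two windows. Thus at least $\eps n/4$ factors \eqref{eq:factor} are bounded by a constant less than one. Since $n\asymp\ln|\xi|$, the lemma follows.
\end{proof}

Apply Lemma~\ref{le:frost} to the source $(Y^\circ_{-1-j},V_{-1-j})_j$, with $V$ coded by integers, and with $\eps<\sigma$. The measure $\mu=\PP(\Omega\cap\{T_0\in\cdot\}\mid V)$ has finite energy $\iint|x-x'|^{\sigma-1}\mu(\mathrm dx)\mu(\mathrm dx')$. Equivalently, $\int|\hat\mu(\xi)|^2|\xi|^{-\sigma}\mathrm d\xi<\infty$. By Lemma~\ref{le:fourier}, the convolution of $\mu$ with the conditional law of $T_1$ has a density $f$ with $\int|\hat f(\xi)|^2|\xi|^{\sigma}\mathrm d\xi<\infty$. Since $f$ has compact support, Plancherel's theorem gives
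\begin{equation}\label{eq:holder}
\|f(\cdot+s)-f\|_1\le C|s|^{\sigma/2},
\end{equation}
where $f$ and $C$ depend on $V$. The conditional law of $T_0+T_1$ dominates $f(x)\mathrm dx$, and $\EE\int f\ge1-\eps$. So the singular part of the law of $X_0^\theta$ has mass at most $\eps$. As $\eps$ is arbitrary, $X_0^\theta$ has a density.

\subsection{End of the proof of Proposition~\ref{pr:filter}}\label{sec:rigid}

\begin{lemma}\label{le:cauchy}
Let $f$ be a probability density satisfying \eqref{eq:holder}, and let $\phi$ be a Borel function. Call $(d,d')$ a \emph{period} if $\phi(x+d)=\phi(x)+d'$ for almost every $x$ with $f(x)>0$. Suppose that there are periods $(d_k,d_k')$ with $0<|d_{k+1}|\le|d_k|/2$ and $\ln|d_{k+1}|/\ln|d_k|\to1$. Then there is $\kappa$ such that $d'=\kappa d$ for every period with $|d|$ small enough.
\end{lemma}

\begin{proof}
Let $|s|<|d_{k_0}|$. The greedy algorithm writes $s=\sum_{k>k_0}n_kd_k$ with integers $|n_k|\le|d_{k-1}/d_k|$. This gives a path $0=s_0,s_1,\dots$ with steps $\pm d_k$ which reaches or converges to $s$. By \eqref{eq:holder},
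\[
\sum_i\|f(\cdot+s_{i+1})-f(\cdot+s_i)\|_1\le C\sum_{k>k_0}|d_{k-1}|\,|d_k|^{\sigma/2-1}.
\]
The terms on the right are $|d_k|^{\sigma/2+o(1)}$, so the bound tends to $0$ as $k_0\to\infty$. Let $E_s=\{x:f(x+s_i)>0\text{ for all }i\}$. Outside $E_s$ we have $f(x)\le\sum_i|f(x+s_{i+1})-f(x+s_i)|$. Hence $\int_{E_s}f\to1$ as $s\to0$.

For each $i$, $\phi(x+s_i)-\phi(x)$ is almost everywhere constant on $E_s$. Translation is continuous for local convergence in measure, so $\phi(x+s)-\phi(x)$ is also almost everywhere equal to a constant $\chi(s)$ on $E_s$. The same continuity gives $\chi(s)\to0$ as $s\to0$. For small $s,s'$, the sets $E_s$, $E_{s'}-s$ and $E_{s+s'}$ all have $f$-measure close to one. Their intersection is not null, so $\chi(s+s')=\chi(s)+\chi(s')$. Therefore $\chi(s)=\kappa s$ near $0$. For a small period, $d'=\chi(d)$.
\end{proof}

\noindent\textbf{Proof of \eqref{eq:rigid}.} Let $Z=\phi_0(X_0^\theta)$. We work conditionally on a typical value of $V$ for which $f\ne0$. Let $\omega=(\omega_j)$ denote the observations at the lags of type $2$. Write $Z=Z_1+Z_2(\omega)$, where $Z_2$ collects the terms of type $2$. The pair $(T_0+T_1,Z_1)$ is independent of $\omega$. So, for almost every $\omega$,
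\begin{equation}\label{eq:omega}
\phi_0\big(T_0+T_1+T_2(\omega)\big)=Z_1+Z_2(\omega)\quad\text{a.s.}
\end{equation}
The law of $\omega$ is a product of laws charging all of $F$. We can therefore fix $\omega$ such that \eqref{eq:omega} holds for it and for all its modifications at one lag. Put $\phi=\phi_0(\cdot+T_2(\omega))$. Subtracting these identities shows that, for every lag $j$ of type $2$ and every $y\in F$,
\[
\Big(c_j\big(\Upsilon(y)-\Upsilon(\omega_j)\big),\ c'_j\big(\Upsilon'(y)-\Upsilon'(\omega_j)\big)\Big)
\]
is a period of $\phi$ relative to $f/\int f$.

The $j$ such that $j$ and $j+1$ both have type $2$ have a positive density, so their gaps are $o(j)$. By \eqref{eq:cj}, for every $j$ one of the above periods has $|d|=\rho^{j+o(j)}$. Choosing among them $|d_{k+1}|$ as large as possible subject to $|d_{k+1}|\le|d_k|/2$, we meet the assumptions of Lemma~\ref{le:cauchy}. So the identity in \eqref{eq:rigid} holds for $y,y'\in F$ and all large lags of type $2$.

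The difference of its two sides has a rational generating function, so it eventually obeys a linear recurrence. By Lemma~\ref{le:free}(ii), it vanishes on arbitrarily long and arbitrarily remote runs of lags. Hence it vanishes for all large $j$. The pair $(y_0,y_1)$ determines $\kappa$, which thus does not depend on $F$. Since $F$ is arbitrarily large, Assertion (ii) is proved.

\smallskip
\noindent\textbf{Proof of Assertion (iii).} By (ii), $c'_j=\kappa c_j$ for $j\ge k$, say. Then $Z-\kappa X_0^\theta$ is a function of $Y_{(-k):(-1)}$, and it equals $\phi_1(X_0^\theta)$ for some $\phi_1$. For each of its countably many values $z$, let $E_z$ be the set where $\phi_1=z$ and the density of $X_0^\theta$ is positive. These sets are disjoint and not null.

Since $G_\star>0$, adding one to $Y_{-1-j}$ produces a past whose law is absolutely continuous with respect to the original one. For $j\ge k$ this gives $\mathbf 1_{E_z}(x+c_j)\ge\mathbf 1_{E_z}(x)$ for almost every $x$. The $c_j$ tend to $0$, and infinitely many have the same sign, say positive. Every mollification of $\mathbf 1_{E_z}$ is then non-decreasing, so $E_z$ contains almost all of a right half-line. Hence there is only one value $z$. As all finite words have positive probability, $c'_j=\kappa c_j$ for $j<k$ too. \qed

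\subsection{Proof of Theorem~\ref{th:est}}\label{sec:proofest}
Here $c_j=c_j(\ts)$, $\|\cdot\|$ is the $L^2(\PP)$ norm, and time indices equal to $0$ are omitted.

\smallskip
\noindent\textbf{Proof of (i). Step 1: quantitative identifiability.} There is $C$ such that
\begin{equation}\label{eq:quant}
|\theta-\ts|\le C\|G(X^\theta)-G_\star(X)\|\qquad\text{for all }(\theta,G)\in\Theta_0\times\mathcal G .
\end{equation}
Otherwise there are $(\theta_k,G_k)$ with $\theta_k\ne\ts$ and $\|G_k(X^{\theta_k})-G_\star(X)\|=o(|\theta_k-\ts|)$. Along a subsequence, $\theta_k\to\theta$, $G_k\to G\in\mathcal G$ in $C^1$, and $(\theta_k-\ts)/|\theta_k-\ts|\to v$. Then $G(X^\theta)=G_\star(X)$, so $X^\theta$ and $X$ are functions of each other. The proof of Theorem~\ref{th:main}(i) gives $\theta=\ts$. Thus $G=G_\star$ on the support of $X$, and $G'=G'_\star$ there too, as it has no isolated point. Now
\[
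G_k(X^{\theta_k})-G_\star(X)=(G_k-G_\star)(X)+G_k'(X)D^\top(\theta_k-\ts)+O(|\theta_k-\ts|^2).
\]
Subtract the conditional expectation given $X$, divide by $|\theta_k-\ts|$ and pass to the limit. We get $G_\star'(X)\,v^\top D^\perp=0$, which contradicts $\I(v)>0$.

\noindent\textbf{Step 2: the preliminary estimators.} The data used are the blocks $Y_{(t-\ell):t}$ for $t\in\mathcal T_1\cup\mathcal T_2$, and one final stretch. By \eqref{eq:mix}, their joint law is within $O(N\varrho^\ell)=o(1)$ of the product law in total variation. We may therefore take them from independent copies of the process. Norms and expectations below are computed with the estimated quantities held fixed. Truncating the filters at $\ell$ lags changes them and their gradients by $O(1/n)$, uniformly.

The functions $G(X^{\theta,\ell})$ form a bounded class whose $\eps$-entropy for the supremum norm is $O(\eps^{-1/2})$. One of them is within $O(1/n)$ of the regression function. Least squares over such a class, from $N$ independent bounded observations, has $L^2$ error $O_\PP(N^{-2/5})$ \cite[Theorem~3.4.1 and Lemma~3.4.2]{VW}. Put $\delta=n^{-3/8}$, $\Delta=\tilde\theta-\ts$ and $g=\tilde G-G_\star$. By \eqref{eq:quant}, with probability tending to one,
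\begin{equation}\label{eq:rates}
\|\tilde G(\tilde X)-G_\star(X)\|+|\Delta|+\|g(X)\|+\|\tilde X-X\|_\infty+\|\tilde D-D\|_\infty\le C\delta .
\end{equation}
We argue on this event. We claim that
\begin{equation}\label{eq:der}
\|g'(X)\|\le C\delta^{1/2}.
\end{equation}
By \eqref{eq:cj}, choose $j$ with $|c_j|\asymp\delta^{1/2}$, and apply to $Y_{-1-j}$ a permutation of $\Y$ without fixed points. This turns $X$ into $X'$ with $|X'-X|\asymp\delta^{1/2}$. On $[-x_0,x_0]$, $\ln G_\star$ is bounded and Lipschitz, and $\sum_j|c_j|<\infty$. So the law of $X'$ is at most $C$ times that of $X$. The inequality $|g'(X)||X'-X|\le|g(X')|+|g(X)|+C|X'-X|^2$ then gives \eqref{eq:der}.

Let $\bar m$ be the conditional expectation of $\tilde D$ given the bin of $\tilde X$. Summing the variances of the bin averages gives
\begin{equation}\label{eq:bins}
\|\tilde m(\tilde X)-\bar m\|=O_\PP\big((n^{1/3}/N)^{1/2}\big)=O_\PP(\ell n^{-1/3}).
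\end{equation}
Since $X$ has a density and $\delta n^{1/3}\to0$, the probability that $X$ and $\tilde X$ fall in different bins tends to $0$. The bounded variable $D^\perp$ is centered given the bin of $X$, so its conditional expectation given the bin of $\tilde X$ tends to $0$ in $L^2$. Approximating $\EE[D\mid X]$ by continuous functions of $X$, we deduce that $\|\bar m-\EE[D\mid X]\|\to0$. Hence, with $\tilde\psi=\tilde D^\perp\tilde S(\tilde X,Y_0)$,
\begin{equation}\label{eq:cons}
\|\tilde\psi-\psi_0\|\to0\qquad\text{and}\qquad\tilde\I:=\EE[\tilde J(\tilde X)\tilde D^\perp\tilde D^\top]\to\I\qquad\text{in probability.}
\end{equation}

\noindent\textbf{Step 3: the bias.} Since $\sum_y\tilde S(x,y)\tilde G(x,y)=0$,
\[
\bar\psi:=\EE[\tilde\psi\mid Y_{<0}]=\tilde D^\perp\sum_y\tilde S(\tilde X,y)\big(G_\star(X,y)-\tilde G(\tilde X,y)\big).
\]
Moreover $G_\star(X)-\tilde G(\tilde X)=-g(X)-\tilde G'(\tilde X)\tilde D^\top\Delta+O(\delta^2)$. With $U=\sum_y\tilde S(\tilde X,y)g(X,y)$, we get
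\[
\EE\bar\psi=-\tilde\I\Delta-\EE[\tilde D^\perp U]+O(\delta^2).
\]
Let $U_0$ be obtained from $U$ by replacing both $X$ and $\tilde X$ by the center of the bin of $\tilde X$. By \eqref{eq:rates} and \eqref{eq:der},
\[
\|U-U_0\|\le C(n^{-1/3}\delta^{1/2}+n^{-2/3})=o(n^{-1/2}).
\]
The bounded variable $\tilde D-\bar m$ is orthogonal to $U_0$, and $\|U\|\le C\delta$. With \eqref{eq:bins}, this gives $\EE[\tilde D^\perp U]=o_\PP(n^{-1/2})$. So $\EE\bar\psi=-\tilde\I\Delta+o_\PP(n^{-1/2})$.

\noindent\textbf{Step 4: conclusion.} Let $\mathbb M$ denote averaging over $\mathcal T_3$, and note that $|\mathcal T_3|\sim n$. The shifts of $\tilde\psi-\bar\psi-\psi_0$ are martingale differences whose norm tends to $0$ by \eqref{eq:cons}. Their average is thus $o_\PP(n^{-1/2})$. By \eqref{eq:mix}, a function $\Phi$ of $\ell$ consecutive observations satisfies $\operatorname{Var}(\mathbb M\Phi)\le C\ell\|\Phi\|^2/n$. Up to $O(1/n)$, $\bar\psi$ is such a function, and $\|\bar\psi\|\le C\delta$. Hence
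\[
\mathbb M\tilde\psi=\mathbb M\psi-\tilde\I\Delta+o_\PP(n^{-1/2}),\qquad
\mathbb M[\tilde J(\tilde X)\tilde D^\perp\tilde D^\top]=\tilde\I+O_\PP\big((\ell/n)^{1/2}\big).
\]
Substituting in the definition of $\hat\theta_n$ gives $\hat\theta_n-\ts=\I^{-1}\mathbb M\psi+o_\PP(n^{-1/2})$.

By the same martingale argument, $\psi_0$ may be replaced here by $\EE[D^\perp\mid Y_{(-\ell):(-1)}]\,S(X^{\ts,\ell},Y_0)$. The expansion then involves only the data used, so it holds for the original sample as well. The central limit theorem for stationary ergodic martingale differences completes the proof of (i).

\smallskip
\noindent\textbf{Proof of (ii).} By Proposition~\ref{pr:filter}(i), $v^\top D$ is a bounded function of $X$. Choose a compactly supported smooth $m$ with $\|v^\top D-m(X)\|\le1/r$, and put $s=r/\sqrt n$. For large $n$, $x\mapsto x-sm(x)$ is an increasing diffeomorphism, so $G_n$ satisfies \ref{A2} and $\PP_n$ is well defined by Section~\ref{sec:finite}. Uniformly in the past,
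\[
X^{\theta_n}-sm(X^{\theta_n})=X+s\big(v^\top D-m(X)\big)+O(s^2).
\]
The expected Kullback--Leibler divergence between $G_\star(X)$ and $G_n(X^{\theta_n})$ is therefore at most $C/n+o(1/n)$, where $C$ does not depend on $r$ or $v$.

Under either model, changing $Y_{<1}$ changes the conditional log-likelihood of $Y_{1:n}$ by at most a constant, which for large $n$ does not depend on $r$ or $v$. So the divergence between the two laws of $Y_{1:n}$ is eventually at most a constant $C'$ independent of $r$ and $v$. By the Bretagnolle--Huber inequality, the two error probabilities of any test add up to at least $c=\e^{-C'}/2$. Apply this to the test that rejects $\PP$ when $\sqrt n|T_n-v^\top\ts|\ge r/2$. \qed

\end{document}
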